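\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Et}{\widetilde{\mathbb{E}}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{The Sharp Rank Overhead of Ordered Features in\\ Nonnegative Low Rank Tensor Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The nonnegative low rank tensor approximation (NLRT) of Jiang, Ng, Pan and Song comes with a ranking of the computed features. This paper determines how good any such ranking can be when the reconstructions from the leading features must also be nonnegative. Let $e_j$ be the least Frobenius error of a nonnegative approximation of multilinear rank at most $(j,\dots,j)$. A known doubling argument gives one ordering whose first $4j$ features attain the error $e_j$ for every $j$. We prove that the constant $4$ is optimal for tensors of every order $m\ge2$. For each $c<4$ there are $\gamma>0$ and nonnegative tensors on which every ordering, limited to its first $cj$ features, has error larger than $j^\gamma e_j$ for some $j$, and this $j$ can be forced to be arbitrarily large. If the reconstructions must be selected from the partial sums of one rank-one expansion of an unfolding matrix, then the optimal constant is $3+2\sqrt2$. The tensors in the lower bounds have size nearly exponential in $j$.
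\end{abstract}

\section{Introduction}

Hyperspectral images, videos and many other data sets are nonnegative tensors $\mathcal A\in\R_+^{n_1\times\cdots\times n_m}$. They are commonly compressed by choosing a few vectors, or features, in each mode. The number of features that will be needed is often unknown in advance. It is then convenient to compute one list, sorted by importance, and to cut it wherever the application requires.

For a tensor $\mathcal X$, let $\mathbf X_k$ denote the unfolding matrix whose columns are the mode-$k$ fibers. The multilinear (Tucker) rank of $\mathcal X$ is $(\rank\mathbf X_1,\dots,\rank\mathbf X_m)$. Without sign constraints, good sorted lists exist. The first $j$ singular vectors of a matrix give a best rank-$j$ approximation for every $j$. For a tensor, truncation of the higher-order SVD is within a factor $\sqrt m$ of optimal at every multilinear rank \cite{DDV}, and this factor is tight for that method \cite{FG}. These truncations can have negative entries.

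Nonnegative Tucker decomposition \cite{KC} avoids negative entries by constraining all factors. Song and Ng \cite{SN}, for matrices, and Jiang, Ng, Pan and Song \cite{JNPS}, for tensors, constrain only the approximation itself. With the same rank bound in every mode, the optimal value of their NLRT model is
\begin{equation}\label{eq:ej}
e_j(\mathcal A)=\min\bigl\{\|\mathcal A-\mathcal X\|_F:\ \mathcal X\ge0,\ \rank\mathbf X_k\le j\ \ (k=1,\dots,m)\bigr\}.
\end{equation}
Here the ranks are bounded rather than prescribed, so that the minimum is attained. Faster algorithms and further convergence results were given in \cite{SMB,Bud}. An advantage emphasized in \cite[Section 4.5]{JNPS} is that the singular values of the unfoldings of the solution rank its features. The ranking is evaluated there by the errors of the truncated sums, and these sums need not be nonnegative.

Two earlier methods produce approximations that are both nested and nonnegative. Gillis and Glineur \cite{GG} extract rank-one underapproximations one at a time. Closest to our question is the work of Zhang, Lu and Marron \cite{ZLM}. They describe an ideal sequence of best nonnegative approximations with nested column spaces, observe numerically that nonnegative matrix factorizations of different ranks are not nested, and propose a method that enforces nesting. We know of no lower bound in this literature that applies to all nested methods.

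We therefore ask how far the ranking of NLRT can be improved. \emph{What is the least constant $c$ such that every nonnegative tensor has one list of features whose first $cj$ members give a nonnegative approximation with error at most $e_j$, for all $j$?}

\subsection{Outline and Contributions}

In Section 2 we define two forms of the problem. In the first, the coefficients may be refitted after the list is cut. In the second, the coefficients are fixed in advance, as in a truncated SVD. Known arguments from online bidding \cite{CKNY} and hierarchical clustering \cite{AR} show that $c=4$ and $c=3+2\sqrt2$, respectively, suffice.

Section 3 contains our main result: neither constant can be lowered, for any order $m\ge2$. With any smaller constant, even the error $j^\gamma e_j$ cannot be guaranteed, where $\gamma>0$ depends on that constant. The result does not depend on computational assumptions. Its examples have size nearly exponential in $j$.

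In Section 4 we show that the singular value ordering achieves no finite constant. We also show that, in a single mode and with refitting, $j+1$ features always give error $O(\sqrt j\log 2j)\,e_j$. Section 5 concludes the paper.

\section{Ordered Nonnegative Low Rank Tensor Approximation}

We write $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius inner product and $\|\cdot\|_*$ for the nuclear norm. We often use $\|BC^T\|_*\le\|B\|_F\|C\|_F$ and $\|B\|_*\le\sqrt{\rank B}\,\|B\|_F$.

\subsection{The Model}

\begin{definition}
An \emph{ordering} of mode $k$ is a sequence $\mathbf u_1,\mathbf u_2,\dots$ of vectors in $\R^{n_k}$, called features. A tensor $\mathcal X$ \emph{uses the first $\tau$ features} if the columns of $\mathbf X_k$ lie in the span of $\mathbf u_1,\dots,\mathbf u_{\lfloor\tau\rfloor}$.
\end{definition}

\begin{definition}
An \emph{expansion} in mode $k$ is a sequence of matrices $\mathbf u_l\mathbf v_l^T$, $l\ge1$, of the same size as $\mathbf A_k$. Its \emph{partial sums} are the tensors $\mathcal X(\tau)$, $\tau=0,1,\dots$, whose mode-$k$ unfoldings are $\sum_{l\le\tau}\mathbf u_l\mathbf v_l^T$.
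\end{definition}

The vectors may be zero, may have entries of either sign, and may depend on $\mathcal A$ in any way. In an expansion we require nonnegativity only of the partial sum that is selected as the approximation.

\subsection{The Ordering Algorithm}

For $\omega\in\{1,2\}$ put
\[
c_\omega=(1+\sqrt\omega)^2,\qquad\text{so that}\qquad c_1=4,\quad c_2=3+2\sqrt2 .
\]
The following procedure is the doubling method of \cite[Theorem 8(b)]{CKNY} when $\omega=1$. For $\omega=2$ it uses the step size $1+\sqrt2$ of \cite{AR}. It calls for exact solutions of \eqref{eq:ej}, and we use it only to prove existence.

\medskip
\noindent\textbf{Algorithm 1.} Put $\rho=1+\sqrt\omega$ and $\mathcal X^{(0)}=0$. For $l=1,2,\dots$:
\begin{enumerate}
\item Let $\mathcal X^{(l)}$ solve \eqref{eq:ej} with the rank bound $\beta_l=\lfloor\rho^{l-1}\rfloor$.
\item If $\omega=1$, append $\beta_l$ vectors spanning the column space of $\mathbf X^{(l)}_k$ to the ordering of mode $k$, for every $k$.
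\item If $\omega=2$, append $\beta_{l-1}+\beta_l$ terms of rank at most one with sum $\mathbf X_k^{(l)}-\mathbf X_k^{(l-1)}$ to the expansion in the chosen mode $k$. Here $\beta_0=0$.
\end{enumerate}

\begin{theorem}\label{thm:upper}
For every nonnegative tensor $\mathcal A$, the output of Algorithm 1 has the following properties for all $j\ge1$.
\begin{enumerate}
\item[(i)] For $\omega=1$, some nonnegative tensor that uses the first $4j$ features in every mode has error at most $e_j(\mathcal A)$.
\item[(ii)] For $\omega=2$, some partial sum $\mathcal X(\tau)$ with $\tau\le(3+2\sqrt2)j$ is nonnegative and has error at most $e_j(\mathcal A)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $l$ be the least index with $\beta_l\ge j$. Then $\rho^{l-2}<j$, and $\mathcal X^{(l)}$ has error at most $e_j(\mathcal A)$. The length of the list after round $l$ is
\[
\omega(\beta_1+\dots+\beta_{l-1})+\beta_l\le\rho^{l-1}\Bigl(\frac{\omega}{\rho-1}+1\Bigr)=\rho^l<c_\omega j.\qedhere
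\]
\end{proof}

\section{The Lower Bound Analysis}

Chrobak, Kenyon, Noga and Young \cite{CKNY} proved that a factor $4$ in the number of facilities is necessary for incremental medians. Their instance has disjoint classes of facilities of increasing size, and every good solution must contain a whole class. Arutyunova and R\"oglin \cite{AR} obtained $4$ and $3+2\sqrt2$ as the optimal cost ratios in hierarchical clustering. We follow the outline of \cite{CKNY}, but its counting argument does not apply to features. Features can be combined linearly, one positive feature can repair many negative entries, and part of a class may be almost as useful as all of it. Our task is to construct a matrix for which nonnegativity excludes these savings.

\begin{theorem}\label{thm:main}
Let $\omega\in\{1,2\}$ and $1\le c<c_\omega$. There is $\gamma>0$ such that, for every order $m\ge2$, every mode $k$ and every $J$, some nonnegative tensor $\mathcal A$ of order $m$ has the following property.
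\begin{enumerate}
\item[(i)] If $\omega=1$, then for every ordering of mode $k$ there is $j\ge J$ such that every nonnegative $\mathcal X$ using the first $cj$ features satisfies $\|\mathcal A-\mathcal X\|_F>j^\gamma e_j(\mathcal A)$.
\item[(ii)] If $\omega=2$, then for every expansion in mode $k$ there is $j\ge J$ such that every nonnegative partial sum $\mathcal X(\tau)$ with $\tau\le cj$ satisfies $\|\mathcal A-\mathcal X(\tau)\|_F>j^\gamma e_j(\mathcal A)$.
\end{enumerate}
\end{theorem}

The approximations in Theorem \ref{thm:main} are not subject to any rank bound in the other modes.

\subsection{Auxiliary Results}

We need Pisier's bound on the $K$-convexity constant, combined with John's theorem.

\begin{theorem}[{\cite[Chapter 2]{Pis}}]\label{thm:pisier}
Let $x,y$ be independent standard Gaussian vectors in $\R^K$. If $\Phi$ is a square integrable function with values in a normed space of dimension at most $r$, then
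\[
\Bigl(\E_x\bigl\|\E_y[\langle x,y\rangle\Phi(y)]\bigr\|^2\Bigr)^{1/2}\le C_0\log(r+1)\bigl(\E\|\Phi(y)\|^2\bigr)^{1/2},
\]
where $C_0$ is an absolute constant.
\end{theorem}

We also use Gaussian concentration \cite{Led}: a $1$-Lipschitz function $\varphi$ of a standard Gaussian vector satisfies $\E e^{\lambda(\varphi-\E\varphi)}\le e^{\lambda^2/2}$ and $\operatorname{Var}\varphi\le1$.

The first lemma is the only place where the nonnegativity of an approximation is used. Without the sign condition the factor on its right side would have to be $\sqrt K$ already for $r=K$, as $N(\xi,\eta)=\langle\xi,\eta\rangle$ shows. The proof reduces a one-sided constraint to a symmetric one by a volume comparison, of a kind familiar from the study of nonsymmetric convex bodies \cite{MP}.

\begin{lemma}\label{lem:cube}
Let $\xi,\eta$ be independent and uniform in $\{\pm1\}^K$. If the $2^K\times2^K$ matrix $N=(N(\xi,\eta))$ is nonnegative and has rank at most $r$, where $r\ge1$, then
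\[
\bigl\|\E[N(\xi,\eta)\,\xi\eta^T]\bigr\|_*\le C_1r^{1/3}\log(r+1)\,\bigl(\E N(\xi,\eta)^2\bigr)^{1/2},
\]
where $C_1$ is an absolute constant.
\end{lemma}

\begin{proof}
Assume $N\ne0$, and realize $\xi,\eta$ as the sign vectors of independent standard Gaussian vectors $x,y$. Let $V$ be the span of the functions $N(\xi,\cdot)$, and put
\[
{\tt K}=\{f\in V:\ f\ge0,\ \E f(\eta)^2\le1\},\qquad Pf=\E[f(\eta)y],\qquad \varphi(x)=\max_{f\in{\tt K}}\langle x,Pf\rangle .
\]
The compact convex set ${\tt K}$ contains $0$ and spans $V$, so it has positive volume in $V$. By Bessel's inequality $Pf$ has length at most $1$ for $f\in{\tt K}$, so $\varphi$ is $1$-Lipschitz. Since $\E[x\mid\xi]=\sqrt{2/\pi}\,\xi$, there is an orthogonal matrix $O$ with
\begin{equation}\label{eq:width}
\frac2\pi\bigl\|\E[N\xi\eta^T]\bigr\|_*=\E\bigl[N\langle Ox,y\rangle\bigr]=\E_x\langle Ox,PN(\xi,\cdot)\rangle\le(\E N^2)^{1/2}(\E\varphi^2)^{1/2}.
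\end{equation}

Put $\lambda=r^{1/3}$. For $b\in(1+\lambda){\tt K}$ define the $1$-Lipschitz function
\[
\varphi_b(x)=\max\{\langle x,Pf\rangle:\ f\in{\tt K},\ f\le b\}.
\]
The symmetric convex set $\{f\in V:|f|\le b\}$ is the unit ball of a norm on its span. Let $\Phi(y)$ be evaluation at $\eta$, regarded as an element of the dual space. Then $\|\Phi(y)\|\le b(\eta)$ and
\[
\bigl\|\E_y[\langle x,y\rangle\Phi(y)]\bigr\|=\max_{f\in V,\ |f|\le b}\langle x,Pf\rangle\ge\varphi_b(x).
\]
Theorem \ref{thm:pisier} gives $\E\varphi_b\le\mu:=C_0(1+\lambda)\log(r+1)$.

Now choose $b$ uniformly in $(1+\lambda){\tt K}$. Fix $x$, and let $f$ attain $\varphi(x)$. The set $f+\lambda{\tt K}$ lies in $(1+\lambda){\tt K}$ and has relative volume at least $(\lambda/(1+\lambda))^r\ge e^{-r/\lambda}$. If $b$ lies in this set, then $f\le b$ and $\varphi_b(x)=\varphi(x)$. Therefore
\[
e^{\lambda\E\varphi}\le\E_xe^{\lambda\varphi(x)}\le e^{r/\lambda}\,\E_b\E_xe^{\lambda\varphi_b(x)}\le\exp\bigl(r/\lambda+\lambda\mu+\lambda^2/2\bigr).
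\]
Thus $0\le\E\varphi\le\mu+\frac32r^{1/3}$. Since $\E\varphi^2\le(\E\varphi)^2+1$, the claim follows from \eqref{eq:width}.
\end{proof}

The second lemma will prevent an approximation from using only part of a class. It is based on averaging over Pauli matrices, a standard device in quantum information theory.

Let $Q$ be a power of $2$, let $\F$ be the field with $Q$ elements, let $d$ be even, and put $K=Q^{d^2/2}=2^\nu$. Identify the additive group $G=\F^{d\times d}$ with $\F_2^\nu\times\F_2^\nu$. For $g=(g_1,g_2)\in G$ define the orthogonal $K\times K$ matrix $W_g$ on the standard basis by
\[
W_g\mathbf e_z=(-1)^{g_2\cdot z}\mathbf e_{z+g_1},\qquad z\in\F_2^\nu .
\]
These matrices form an orthogonal basis of $\R^{K\times K}$ with $W_0=I$. They satisfy
\[
W_gW_u=\pm W_{g+u},\qquad W_uW_gW_u^T=\chi_g(u)W_g,
\]
where $\chi_g(u)=(-1)^{g_1\cdot u_2+g_2\cdot u_1}$ is a character of $G$, nontrivial if $g\ne0$. A \emph{symbol} is a triple $\alpha=(\sigma,\phi,\psi)\in\{\pm1\}\times\F^d\times\F^d$, and we put $R_\alpha=\sigma W_{\phi\psi^T}$. There are $p=2Q^{2d}$ symbols, far fewer than $K$ when $d$ is large.

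\begin{lemma}\label{lem:pauli}
Let $\alpha,\alpha'$ be independent uniform symbols, and let $h\in\R^{K\times K}$ be a function of the product $R_\alpha R_{\alpha'}^T$. Then $B=\E[R_\alpha^ThR_{\alpha'}]$ satisfies
\[
\Bigl\|B-\frac{\tr B}{K}I\Bigr\|_F^2\le\frac2Q\,\E\|h\|_F^2 .
\]
\end{lemma}

\begin{proof}
Write $\alpha=(\sigma,\phi,\psi)$ and $\alpha'=(\sigma',\phi',\psi')$. Fix $x\in\F$ and put $u=x\phi\psi'^T$. Replacing $\psi$ by $\psi+x\psi'$ and $\phi'$ by $\phi'+x\phi$ adds $u$ to both $\phi\psi^T$ and $\phi'\psi'^T$. After adjusting the two signs, we obtain a permutation of the pairs of symbols that replaces $(R_\alpha,R_{\alpha'})$ by $(R_\alpha W_u,R_{\alpha'}W_u)$. It does not change $h$. Averaging over $x$ gives, for every matrix $N$,
\begin{equation}\label{eq:twirl}
\langle B,N\rangle=\E\langle h,R_\alpha N_{\phi,\psi'}R_{\alpha'}^T\rangle,\qquad N_{\phi,\psi'}=\frac1Q\sum_{x\in\F}W_{x\phi\psi'^T}NW_{x\phi\psi'^T}^T .
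\end{equation}
Let $N$ have trace zero, so that it is a combination of the $W_g$ with $g\ne0$. For such $g$ we can write $\chi_g(u)=\chi(\tr(C^Tu))$, where $\chi$ is a fixed nontrivial additive character of $\F$ and $C\in\F^{d\times d}$ is nonzero. The average in \eqref{eq:twirl} keeps the $W_g$-component of $N$ if $\phi^TC\psi'=0$, and removes it otherwise. The first event has probability at most $2/Q$. Hence $\E\|N_{\phi,\psi'}\|_F^2\le(2/Q)\|N\|_F^2$. Apply the Cauchy--Schwarz inequality to \eqref{eq:twirl} with $N=B-(\tr B/K)I$.
\end{proof}

For $\omega=1$ the third lemma is the known lower bound for online bidding \cite{CKNY}. We include a proof that covers both cases.

\begin{lemma}\label{lem:bid}
Let $\omega\in\{1,2\}$ and $1\le c'<c_\omega$. If $L$ is large enough, there are no integers $0=\beta_0<\beta_1<\dots<\beta_N=L$ with
\begin{equation}\label{eq:bid}
\omega(\beta_1+\dots+\beta_l)+\beta_{l+1}\le c'(\beta_l+1),\qquad 0\le l<N .
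\end{equation}
\end{lemma}

\begin{proof}
Since \eqref{eq:bid} gives $\beta_{l+1}\le c'(\beta_l+1)$, it suffices to bound $N$ independently of $L$. Fix $c''\in(c',c_\omega)$. As $\beta_l\ge l$, there is $l_0\ge1$, depending only on $c'$ and $c''$, such that $c'(\beta_l+1)\le c''\beta_l$ for $l\ge l_0$. Put $y_l=(\beta_1+\dots+\beta_{l-1})/\beta_l\ge0$. For $l_0\le l<N$ we have
\[
0<\beta_{l+1}/\beta_l\le c''-\omega(1+y_l),
\]
so $y_l<c''$. Moreover $y_{l+1}=(1+y_l)\beta_l/\beta_{l+1}$, and therefore
\[
y_{l+1}-y_l\ge\frac{(1-\sqrt\omega\,y_l)^2+(c_\omega-c'')y_l}{c''-\omega(1+y_l)} .
\]
The numerator has a positive minimum over $y_l\ge0$, and the denominator is less than $c''$. Thus $y_l$ increases by a fixed amount at each step, which bounds $N$.
\end{proof}

\subsection{The Construction}

Fix integers $L,\kappa\ge1$, and let $\theta$ tend to infinity along the powers of $2$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to this limit, and the bounds they denote depend only on $L$, $\kappa$ and $\theta$. We use the symbols of Lemma \ref{lem:pauli} with
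\[
d=2400(L+1)^2,\qquad Q=\theta^{2L+1},\qquad K=Q^{d^2/2},\qquad p=2Q^{2d}.
\]
Put
\[
D=p^{L+1},\qquad w=D^4,\qquad q=D^{24},\qquad w_i=\theta^{L-i}w\quad(0\le i\le L),
\]
and let $\kappa_0=1$ and $\kappa_i=\kappa i$ for $1\le i\le L$. We have $w_0\le D^5$. Also $D\le Q^{3d(L+1)}$, so $K\ge D^{400(L+1)}$. It follows that
\begin{equation}\label{eq:par}
\theta^L=o(D),\qquad Dw_0^2=o(\sqrt q),\qquad (pq)^{2L+2}w_0\le D^{52(L+1)}\le K^{1/7}.
\end{equation}

Let ${\tt S}_0,\dots,{\tt S}_L$ be disjoint sets of \emph{sites} with $|{\tt S}_i|=\kappa_iq$. A \emph{letter} of class $i$ is a pair $(s,\alpha)$ of a site $s\in{\tt S}_i$ and a symbol $\alpha$. A \emph{word} has $w_i$ positions of class $i$ for each $i=0,\dots,L$, and each position holds a letter of its class. The word $-a$ is obtained from $a$ by reversing the sign $\sigma$ in every letter. Unless another law is specified, $\E$ refers to independent uniform choices.

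For a word $a$ and a site $s$, let $F_s(a)$ be the sum of the matrices $R_\alpha$ over the letters $(s,\alpha)$ of $a$, counted with multiplicity. Then $F_s(-a)=-F_s(a)$. Since the signs at different positions are independent,
\begin{equation}\label{eq:orth}
\E[F_s(a)^TF_{s'}(a)]=\delta_{ss'}\,\mu_iI,\qquad s\in{\tt S}_i,\qquad\mu_i=\frac{w_i}{\kappa_iq}.
\end{equation}
For words $a,b$ define
\[
Z_i(a,b)=\sum_{s\in{\tt S}_i}F_s(a)F_s(b)^T,\qquad H(a,b)=\sum_{i=1}^L\|Z_i(a,b)-Z_0(a,b)\|_F^2,
\]
and let $\Omega$ be the set of pairs $(a,b)$ with $H(a,b)=0$. It is invariant under $a\mapsto-a$ and under $b\mapsto-b$.

Our matrices have rows $(a,\xi)$ and columns $(b,\eta)$, where $a,b$ are words and $\xi,\eta\in\{\pm1\}^K$. We measure them by $\|X\|_{L^2}=(\E X^2)^{1/2}$, a fixed multiple of the Frobenius norm. Regard $H$ as such a matrix, constant in $\xi$ and $\eta$. Let $z_i$ be the matrix with entries $\xi^TZ_i(a,b)\eta$. The $z_i$ are orthogonal to $H$. By \eqref{eq:orth} they are also mutually orthogonal, and
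\begin{equation}\label{eq:eps}
\epsilon_i:=\|z_i\|_{L^2}=w_i\sqrt{\frac{K}{\kappa_iq}},\qquad\epsilon_i\le\epsilon_{i-1}/\theta .
\end{equation}
Define
\[
A_i=MH+z_0-z_i\quad(1\le i\le L),\qquad A=A_L .
\]
Every $A_i$ vanishes where $(a,b)\in\Omega$, and $H>0$ elsewhere. We fix $M$ so large that all $A_i$ are nonnegative.

By definition $\rank z_i\le\kappa_iqK$. For fixed $b$, the function $H(\cdot,b)$ is a quadratic form in the multiplicities with which the $O(pq)$ letters occur in $a$. Hence $\rank H=O(p^2q^2)$, which is at most $qK$ for large $\theta$. Consequently
\begin{equation}\label{eq:ji}
\rank A_i\le j_i:=(\kappa i+2)qK,\qquad\|A-A_i\|_{L^2}\le2\epsilon_i .
\end{equation}

For any matrix $X$ of the same size as $A$, put $t_i(X)=\E[Xz_i]/\epsilon_i^2$. Let $T(X)$ be the matrix with $K\times K$ blocks
\[
T(X)_{s,s'}=\frac1{\mu_i\mu_{i'}}\E\bigl[X\,F_s(a)^T\xi\eta^TF_{s'}(b)\bigr],\qquad s\in{\tt S}_i,\ s'\in{\tt S}_{i'} .
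\]
It has order $O(qK)$, and $T(X)=\Lambda X\Lambda^T$ for a matrix $\Lambda$ that does not depend on $X$. From the definitions,
\begin{equation}\label{eq:trace}
\sum_{s\in{\tt S}_i}\tr T(X)_{s,s}=\mu_i^{-2}\,\E[Xz_i]=\kappa_iqK\,t_i(X).
\end{equation}
Let $\Pi_i$ be the coordinate projection onto the blocks $s\in{\tt S}_i$. It has rank $\kappa_iqK$.

\subsection{The Structure of Nonnegative Approximations}

The next proposition says that a nonnegative approximation must cancel $z_0$ by a combination of $z_1,\dots,z_L$, and that it uses almost all dimensions of every class that takes part.

\begin{proposition}\label{prop:rigid}
Uniformly over all $X\ge0$ with $\rank X\le6j_L$ and $\|X-A\|_{L^2}\le\epsilon_0$,
\[
\sum_{i=0}^Lt_i(X)=o(1),\qquad\Bigl\|T(X)-\sum_{i=0}^Lt_i(X)\Pi_i\Bigr\|_*=o(qK).
\]
\end{proposition}

\begin{proof}
Write $r=6j_L=O(qK)$, $T=T(X)$ and $t_i=t_i(X)$.

\medskip\noindent\emph{Step 1: the bilinear part is small on $\Omega$.}
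Put
\[
Y^0(a,b)=\E_{\xi,\eta}[X\,\xi\eta^T],\qquad Y(a,b)=\frac14\sum_{\sigma,\sigma'=\pm1}\sigma\sigma'\,Y^0(\sigma a,\sigma'b).
\]
For $X=A$ we would have $Y^0=Z_0-Z_L$. Bessel's inequality and the triangle inequality therefore give
\begin{equation}\label{eq:Y}
\E\|Y(a,b)\|_F^2\le9\epsilon_0^2=9w_0^2K/q .
\end{equation}
The block matrix $Y$ is obtained from $X$ by left and right multiplication, so it has rank at most $r$. Take its singular value decomposition with respect to the uniform probability on words, and split each singular value equally between the two sides. This gives odd functions $f,f'$ with values in $\R^{K\times r}$ such that
\begin{equation}\label{eq:ff}
Y(a,b)=f(a)f'(b)^T,\qquad\E\|f\|_F^2=\E\|f'\|_F^2\le3\epsilon_0\sqrt r=O(w_0K).
\end{equation}
For $(a,b)\in\Omega$ the corresponding block of $X$ is nonnegative, has rank at most $r$, and equals the block of $X-A$. By Lemma \ref{lem:cube} and the symmetry of $\Omega$,
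\[
\zeta:=\E\bigl[1_\Omega\|Y(a,b)\|_*\bigr]\le C_1r^{1/3}\log(r+1)\,\epsilon_0=O(w_0K^{5/6}\log K).
\]
In view of \eqref{eq:par},
\begin{equation}\label{eq:zeta}
(pq)^{2L+2}\zeta=o(K).
\end{equation}

\medskip\noindent\emph{Step 2: averaging over positions.}
Let $\mathbf v=(v_0,\dots,v_L)$ consist of one letter of each class. To \emph{plant} $\mathbf v$ means to put each $v_i$ at an independent uniform position of class $i$, and to put independent uniform letters, called fillers, at all other positions. Planting a uniform $\mathbf v$ gives a uniform word.

We use the orthogonal (Hoeffding) decomposition of a function of independent variables \cite{ES}. It has one component for each set of variables, and the conditional expectation given some of the variables is the sum of the components supported on them. The constant component of $f$ vanishes because $f$ is odd. Hence the mean of $f(a)$, when $a$ is obtained by planting $\mathbf v$, equals
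\[
\sum_{\emptyset\ne I\subset\{0,\dots,L\}}f_I(\mathbf v).
\]
Here $f_I$ is the average of the $\prod_{i\in I}w_i$ components that involve exactly one position from each class in $I$ and no other position, evaluated at $(v_i)_{i\in I}$. Jensen's inequality and orthogonality give
\begin{equation}\label{eq:fI}
\E\|f_I(\mathbf v)\|_F^2\le w^{-|I|}\,\E\|f\|_F^2=O(w^{-|I|}w_0K).
\end{equation}
The same holds for $f'$.

For letters $v,v'$ of classes $i,i'$ put $\widehat Y(v,v')=f_{\{i\}}(v)f'_{\{i'\}}(v')^T$. This is an average of $w_iw_{i'}$ different components of $Y$, viewed as a function of the letters of $a$ and $b$. So \eqref{eq:Y} gives
\begin{equation}\label{eq:Yhat}
\E\|\widehat Y(v,v')\|_F^2\le9\epsilon_0^2/w^2=9\theta^{2L}K/q .
\end{equation}
For $s\in{\tt S}_i$ we have $\mu_i^{-1}\E[F_s(a)^Tf(a)]=\E_\alpha[R_\alpha^Tf_{\{i\}}(s,\alpha)]$. Since $F_s$ is odd, $Y^0$ may be replaced by $Y$ in the definition of $T$. Therefore
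\begin{equation}\label{eq:T}
T_{s,s'}=\E_{\alpha,\alpha'}\bigl[R_\alpha^T\,\widehat Y\bigl((s,\alpha),(s',\alpha')\bigr)R_{\alpha'}\bigr].
\end{equation}

\medskip\noindent\emph{Step 3: different sites.}
Fix classes $i,i'$. Let $v,v'$ be the letters at uniform positions of these classes in independent uniform words $a,b$. Then $\widehat Y(v,v')=\E[Y\mid v,v']$. Split it as
\[
\widehat Y=\widehat Y_1+\widehat Y_2,\qquad\widehat Y_1=\E[1_\Omega Y\mid v,v'],\qquad\widehat Y_2=\E[1_{\Omega^c}Y\mid v,v'].
\]
If $a$ and $b$ have no site in common, then all $Z_l(a,b)$ vanish and $(a,b)\in\Omega$. Let $\mathcal D$ be the event that $v$ and $v'$ have different sites. Given such $v$ and $v'$, the probability of a common site is at most $(L+1)w_0^2/q$. The conditional Cauchy--Schwarz inequality and \eqref{eq:Y} now yield
\begin{equation}\label{eq:split}
\E\|\widehat Y_1\|_*\le\zeta,\qquad\E\bigl[1_{\mathcal D}\|\widehat Y_2\|_F^2\bigr]=O(w_0^4K/q^2).
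\end{equation}
Insert the splitting into \eqref{eq:T} and sum over the $O(q^2)$ pairs $s\ne s'$. The part $T_{\rm off}$ of $T$ outside the diagonal blocks is then the sum of a matrix of nuclear norm $O(q^2\zeta)$ and a matrix of Frobenius norm $O(w_0^2\sqrt K)$. As $T$ has order $O(qK)$, \eqref{eq:par} and \eqref{eq:zeta} give
\begin{equation}\label{eq:off}
\|T_{\rm off}\|_*=O(q^2\zeta+w_0^2\sqrt q\,K)=o(qK).
\end{equation}
If $i\ne i'$, the event $\mathcal D$ is certain, and \eqref{eq:split} also gives
\begin{equation}\label{eq:cross}
\E\|\widehat Y(v,v')\|_*\le\zeta+O(w_0^2K/q)=o(K/D).
\end{equation}

\medskip\noindent\emph{Step 4: one common site in every class.}
We define a second law, with expectation $\Et$. Let $\Gamma$ be distributed as $R_\alpha R_{\alpha'}^T$ for independent uniform symbols. Given $\Gamma$, choose pairs $(\alpha_i,\alpha_i')$, $i=0,\dots,L$, independently and uniformly among the pairs with $R_{\alpha_i}R_{\alpha_i'}^T=\Gamma$. Each of these pairs is then uniform among all pairs of symbols. Independently choose uniform sites $s_i\in{\tt S}_i$, and put $v_i=(s_i,\alpha_i)$ and $v_i'=(s_i,\alpha_i')$. Finally obtain $a$ and $b$ by planting $\mathbf v$ and $\mathbf v'$, with independent positions and fillers.

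We need four bounds on densities with respect to the uniform laws.
\begin{enumerate}
\item[(a)] Each of $\mathbf v,\mathbf v',a,b$ has density at most $D$. Indeed, the sites are uniform and independent of the symbols, and there are $D$ tuples of symbols.
\item[(b)] For $i\ne i'$, the pair $(v_i,v'_{i'})$ has density at most $p^2\le D$.
\item[(c)] The pair $(v_i,v_i')$ has density at most $\kappa_iq$.
\item[(d)] The pair $(a,b)$ has density $O((pq)^{2L+2})$, since this bounds the number of possible pairs $(\mathbf v,\mathbf v')$.
\end{enumerate}

Let $\mathcal C$ be the event that a filler of $b$ shares its site with a letter of $a$, and let $\mathcal C'$ be the same event with $a$ and $b$ exchanged. Outside $\mathcal C\cup\mathcal C'$ we have $Z_i(a,b)=\Gamma$ for every $i$, and so $(a,b)\in\Omega$. By (d) and \eqref{eq:zeta}, $\Et[1_\Omega\|Y\|_*]=o(K)$. Given $a$, the event $\mathcal C$ has probability $O(w_0^2/q)$. Hence (a), \eqref{eq:ff} and \eqref{eq:par} give
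\[
\Et\bigl[1_{\mathcal C}\|Y\|_*\bigr]\le\bigl(\Et[1_{\mathcal C}\|f(a)\|_F^2]\bigr)^{1/2}\bigl(\Et\|f'(b)\|_F^2\bigr)^{1/2}=O\bigl(Dw_0^2K/\sqrt q\bigr)=o(K).
\]
The event $\mathcal C'$ is treated in the same way. Thus $\Et\|Y(a,b)\|_*=o(K)$.

Given $(\mathbf v,\mathbf v')$, the words $a$ and $b$ are independent. By Step 2 and Jensen's inequality,
\[
\Et\Bigl\|\sum_{I,I'\ne\emptyset}f_I(\mathbf v)f'_{I'}(\mathbf v')^T\Bigr\|_*=o(K).
\]
By (a) and \eqref{eq:fI}, a term with $|I|+|I'|\ge3$ has expected nuclear norm
\[
O(Dw^{-3/2}w_0K)=O(\theta^LK/D)=o(K).
\]
By (b) and \eqref{eq:cross}, a term with $I=\{i\}$, $I'=\{i'\}$ and $i\ne i'$ also contributes $o(K)$. The number of terms depends only on $L$. With $U_i=\widehat Y(v_i,v_i')$ we obtain
\begin{equation}\label{eq:sum}
\Et\|U_0+\dots+U_L\|_*=o(K).
\end{equation}

\medskip\noindent\emph{Step 5: the diagonal blocks.}
Put $h_i=\Et[U_i\mid\Gamma]$. The pairs $(v_i,v_i')$ are independent given $\Gamma$. Conditioning \eqref{eq:sum} first on $\Gamma$, and then on $(\Gamma,v_i,v_i')$, therefore gives
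\[
\Et\Bigl\|\sum_lh_l\Bigr\|_*=o(K),\qquad\Et\Bigl\|U_i-h_i+\sum_lh_l\Bigr\|_*=o(K).
\]
Hence $\Et\|U_i-h_i\|_*=o(K)$. Put $B_i=\Et[R_{\alpha_i}^Th_iR_{\alpha_i'}]$. By \eqref{eq:T} we have $T_{s,s}=\Et[R_{\alpha_i}^TU_iR_{\alpha_i'}\mid s_i=s]$, and $s_i$ is independent of the symbols. It follows that
\begin{equation}\label{eq:diag}
\sum_{s\in{\tt S}_i}\|T_{s,s}-B_i\|_*\le\kappa_iq\,\Et\|U_i-h_i\|_*=o(qK).
\end{equation}
Using \eqref{eq:trace}, we find
\[
\tr B_i=\Et\langle h_i,\Gamma\rangle=\Et\langle U_i,\Gamma\rangle=Kt_i .
\]
As $\Gamma$ is orthogonal, $K|\sum_it_i|\le\Et\|\sum_ih_i\|_*=o(K)$. This is the first assertion.

Finally, (c) and \eqref{eq:Yhat} give $\Et\|h_i\|_F^2\le\Et\|U_i\|_F^2=O(\theta^{2L}K)$. By Lemma \ref{lem:pauli},
\[
\|B_i-t_iI\|_F^2=O(\theta^{2L}K/Q)=o(K),
\]
so $\|B_i-t_iI\|_*=o(K)$. Together with \eqref{eq:off} and \eqref{eq:diag}, this proves the second assertion.
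\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

We first treat $m=2$ and $k=1$. Choose $\kappa$ and $c'$ with $c(1+2/\kappa)<c'<c_\omega$, and choose $L$ by Lemma \ref{lem:bid}. Since $j_L$ is bounded by a fixed power of $\theta$, there is $\gamma>0$, depending only on $c$ and $\omega$, with $j_L^\gamma\le\sqrt\theta$ for large $\theta$. We show that $A$ has the required property, with $j\in\{j_1,\dots,j_L\}$, for all large $\theta$. This suffices because $j_1\to\infty$.

Suppose that some ordering or expansion violates this property. By \eqref{eq:ji}, for each $i=1,\dots,L$ there is a matrix $X^{(i)}$ with
\begin{equation}\label{eq:good}
X^{(i)}\ge0,\qquad\|X^{(i)}-A\|_{L^2}\le2\sqrt\theta\,\epsilon_i ,
\end{equation}
which uses the first $cj_i$ features in case (i), and is a partial sum of at most $cj_i$ terms in case (ii). In case (ii) we take the first partial sum satisfying \eqref{eq:good}, so that the number of terms is nondecreasing in $i$. In both cases $\rank X^{(i)}\le6j_L$, and Proposition \ref{prop:rigid} applies by \eqref{eq:eps}.

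We have $t_0(A)=1$ and $t_l(A)=0$ for $0<l<L$. For $l<i$, the Cauchy--Schwarz inequality gives
\[
|t_l(X^{(i)})-t_l(A)|\le2\sqrt\theta\,\epsilon_i/\epsilon_l\le2/\sqrt\theta .
\]
Since the coefficients of $X^{(i)}$ sum to $o(1)$, some $l\ge i$ satisfies $|t_l(X^{(i)})|\ge1/(2L)$.

Put $\beta_0=0$ and $V_0=0$. As long as $\beta_l<L$, put $V_{l+1}=X^{(\beta_l+1)}$ and choose $\beta_{l+1}>\beta_l$ by the preceding observation. We obtain $0=\beta_0<\dots<\beta_N=L$ with
\begin{equation}\label{eq:coef}
|t_{\beta_l}(V_l)|\ge\frac1{2L}\quad(1\le l\le N),\qquad t_{\beta_l}(V_{l+1})=o(1)\quad(1\le l<N).
\end{equation}
We will verify \eqref{eq:bid}, which contradicts Lemma \ref{lem:bid}. The tool is Mirsky's inequality $\|\Delta-B\|_*\ge\sum_{n>\rank B}\sigma_n(\Delta)$ \cite{Mir}. If $\Delta$ is diagonal and has $R$ entries of modulus at least $\delta$, it gives
\begin{equation}\label{eq:mirsky}
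\rank B\ge R-\|\Delta-B\|_*/\delta .
\end{equation}
Fix $l$ with $0\le l<N$.

(i) The columns of $V_1,\dots,V_{l+1}$ lie in one space $S$ of dimension at most $cj_{\beta_l+1}$. The columns of
\[
B=\sum_{n=1}^{l+1}\frac{T(V_n)\Pi_{\beta_n}}{t_{\beta_n}(V_n)}
\]
lie in $\Lambda S$. By Proposition \ref{prop:rigid} and \eqref{eq:coef}, $B$ is within $o(qK)$ of $\sum_{n\le l+1}\Pi_{\beta_n}$ in nuclear norm. So \eqref{eq:mirsky} gives
\[
cj_{\beta_l+1}\ge\kappa qK(\beta_1+\dots+\beta_{l+1})-o(qK).
\]

(ii) The matrices $V_0,\dots,V_{l+1}$ are partial sums of nondecreasing length, and hence
\[
cj_{\beta_l+1}\ge\sum_{n=1}^{l+1}\rank(V_n-V_{n-1})\ge\sum_{n=1}^{l+1}\rank\bigl(T(V_n)-T(V_{n-1})\bigr).
\]
Say that class $i$ \emph{moves} at step $n$ if $|t_i(V_n)-t_i(V_{n-1})|\ge1/(4L^2)$. By Proposition \ref{prop:rigid} and \eqref{eq:mirsky}, the $n$th rank on the right is at least the sum of $\kappa_iqK$ over the classes that move at step $n$, minus $o(qK)$. All coefficients of $V_0$ vanish and $N\le L$. Thus, by \eqref{eq:coef}, class $\beta_n$ moves at one of the steps $1,\dots,n$. If $n\le l$, it moves again at step $n+1$. Therefore
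\[
cj_{\beta_l+1}\ge\kappa qK\bigl(2(\beta_1+\dots+\beta_l)+\beta_{l+1}\bigr)-o(qK).
\]

In both cases $cj_{\beta_l+1}\le c(1+2/\kappa)(\beta_l+1)\kappa qK$. Dividing by $\kappa qK$ gives \eqref{eq:bid} for large $\theta$. This proves the theorem for matrices.

For $m>2$, take any nonnegative unit vectors $\mathbf y_3,\dots,\mathbf y_m$ and put $\mathcal A=A\otimes\mathbf y_3\otimes\cdots\otimes\mathbf y_m$. Then $e_j(\mathcal A)\le e_j(A)$. Contraction with $\mathbf y_3,\dots,\mathbf y_m$ maps $\mathcal A$ to $A$, preserves nonnegativity, and does not increase distances. It preserves the property of using the first $\tau$ features of mode $1$, and it maps expansions in mode $1$ to expansions. So the result for $A$ implies the result for $\mathcal A$. Permuting the modes handles an arbitrary $k$. \hfill$\Box$

\section{Examples and Further Bounds}

\subsection{Selection of Features by Singular Values}

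We first show that the ordering used in \cite{JNPS} does not achieve any finite constant in place of $4$, even if the coefficients are refitted. For $0<t\le1/2$ let
\[
B=\begin{pmatrix}1&1&0\\0&1&t\\t^2&0&0\\0&0&t^2\end{pmatrix}.
\]

\begin{lemma}\label{lem:small}
Every nonnegative matrix $X$ of rank at most $2$ whose columns lie in the column space of $B$ satisfies $\|X-B\|_F>t/10$.
\end{lemma}

\begin{proof}
Suppose that $\|X-B\|_F\le t/10$. Every vector $x$ in the column space of $B$ satisfies $x_4=t(x_2-x_1)+x_3/t$. Since $X_{33}\ge0$, this gives $X_{43}\ge0.8t^2$. On the other hand, the leading $2\times2$ block $C$ of $X$ has smallest singular value at least $(\sqrt5-1)/2-1/20>1/2$. As $\rank X\le2$,
\[
X_{43}=(X_{41},X_{42})\,C^{-1}(X_{13},X_{23})^T\le\frac t{10}\cdot2\cdot1.1t=0.22t^2,
\]
a contradiction.
\end{proof}

We have $e_3(B)=0$ and $e_2(B)\le\sqrt2\,t^2$. Hence every ordering whose first three features reproduce $B$ loses a factor of at least $1/(15t)$ with its first two features. For $c=1$ the loss is thus unbounded already for $4\times3$ matrices.

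Now consider the block diagonal matrix $A=B\oplus2t^2I_n$. It is its own best nonnegative approximation of rank $n+3$. Since $\sigma_3(B)\le\sqrt2\,t^2<2t^2<\sigma_2(B)$, its leading $n+2$ left singular vectors include only two from $B$. By Lemma \ref{lem:small}, every nonnegative matrix using these $n+2$ features has error larger than $t/10$, while $e_2(A)\le t^2\sqrt{4n+2}$. For every fixed $n$ the ratio tends to infinity as $t\to0$.

\subsection{One Additional Feature}

Placing one suitable nonnegative vector before the singular vectors removes this unbounded loss. As in Theorem \ref{thm:main}(i), only one mode is restricted here.

\begin{proposition}\label{prop:one}
For every nonnegative tensor $\mathcal A$ and every mode $k$ there is an ordering of mode $k$ such that, for all $j\ge1$, some nonnegative tensor using the first $j+1$ features has error at most $\bigl(1+6\sqrt j\log_2(4j)\bigr)e_j(\mathcal A)$.
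\end{proposition}

\begin{proof}
Let $\mathbf u_1,\mathbf u_2,\dots$ be the left singular vectors of $\mathbf A_k$, followed by zero vectors. For $l\ge0$ let $X^{(l)}$ be the mode-$k$ unfolding of a solution of \eqref{eq:ej} with rank bound $2^l$. Let $P_l$ be the orthogonal projection onto the span of its columns and $\mathbf u_1,\dots,\mathbf u_{2^l}$, so that $\tr P_l\le2^{l+1}$. Put $\lambda_l=(l+1)2^{(l+1)/2}$, and define $\mathbf u_0\ge0$ by
\[
\mathbf u_0(x)^2=\sum_{l\ge0}\lambda_l^{-2}(P_l)_{xx}.
\]
Then $\|\mathbf u_0\|^2\le\pi^2/6<2$. We use the ordering $\mathbf u_0,\mathbf u_1,\dots$.

Given $j$, let $l=\lceil\log_2j\rceil$, and let $S$ be the rank-$j$ truncated SVD of $\mathbf A_k$. Then $\|\mathbf A_k-S\|_F\le e_j$. The matrix $\Delta=X^{(l)}-S$ satisfies $P_l\Delta=\Delta$ and $\|\Delta\|_F\le2e_j$. If $\delta_y$ is the length of its column $y$, then
\[
|\Delta_{xy}|\le(P_l)_{xx}^{1/2}\,\delta_y\le\lambda_l\mathbf u_0(x)\delta_y .
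\]
Hence $S+\lambda_l\mathbf u_0\delta^T\ge X^{(l)}\ge0$. This matrix uses the first $j+1$ features and has error at most $(1+2\sqrt2\lambda_l)e_j$. Finally, $\lambda_l\le2\sqrt j\log_2(4j)$.
\end{proof}

In particular, for $1<c<4$ the exponent $\gamma$ in Theorem \ref{thm:main}(i) cannot exceed $1/2$.

\section{Conclusion}

We have determined the worst-case rank overhead of one ordered list of features for nonnegative low rank tensor approximation. With refitted coefficients in a given mode, $j$ features may lose an unbounded factor against the optimal error $e_j$. For $1<c<4$, the worst-case loss with $cj$ features lies between two positive powers of $j$. With $4j$ features there is no loss. When the approximation is selected from the partial sums of a fixed expansion, the optimal constant is $3+2\sqrt2$.

The exponent $\gamma$ obtained here is small, and the matrices of Section 3 have $2^{(1+o(1))K}$ rows and columns, which is nearly exponential in the ranks $j_i$. The best exponent, and the optimal constants for tensors of size polynomial in the rank, remain open.

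\end{document}
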